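# Limits of Recommending Links to Balance the Influence in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Link recommendation can greatly raise the social influence of chosen users. Corò, D'Angelo and Velaj (IJCAI 2019) suggested using it to counterbalance famous users, and asked for a recommender that balances influence. We bound what any such recommender can achieve in their setting, where existing edges keep their weights and the weights entering each node sum to at most one. We measure imbalance by the *disparity*, the ratio between the largest and the smallest influence of a user.

Under the Linear Threshold Model, if the paths of the original network have at most $\tau$ edges, no set of new links reduces the disparity by more than a factor $(\tau+1)(\tau+2)/2$. This constant is optimal. If instead the original network has $n$ nodes and incoming weight at most $1/2$ per node, the best possible factor has order $\log^2 n$. Under the Independent Cascade Model, the best possible factor on the latter networks is $n^{1/3}$, up to logarithmic factors. Finally, on general networks and in both models, minimizing the disparity and maximizing the smallest influence with a budget of links are NP-hard to approximate within $n^{1-\epsilon}$.

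## 1 Introduction

A link recommender affects whose content is seen in a social network. Corò et al. [2019] designed one that maximizes the influence of a target group. They concluded that it could help niche users counterbalance famous ones, and left open the design of a recommender whose objective is the balance itself.

Balancing faces an obstacle that maximization does not. When a niche user gains an audience, so does every famous user whom she follows. New links may therefore raise everybody's influence and leave the inequality almost unchanged. The famous user's gain is reduced only when the audiences overlap, either with each other or with the paths that lead to them. A recommender can create such overlaps on purpose.

In this paper we determine how much these overlaps can achieve. Our impossibility results allow the recommender unlimited time, any number of links, and a free choice of their endpoints and weights. It must only preserve the existing weights and keep the total weight entering each node at most one.

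### 1.1 Related Work

We use the *Independent Cascade Model* (ICM) and the *Linear Threshold Model* (LTM) [Kempe *et al.*, 2015]. The *Influence Maximization with Augmentation* problem (IMA) asks for a given number of edges, leaving a seed set, that maximize its influence. Under ICM, D'Angelo et al. [2019] obtained the ratio $1-1/e-\epsilon$, and Chen et al. [2024] observed that $1-1/e$ is optimal for arbitrary probabilities. Under LTM, Corò et al. [2019] obtained $1-1/e-\epsilon$. Their journal version shows that the objective is modular and reaches $1-\epsilon$ [Corò *et al.*, 2021]. These results concern the joint influence of a group.

The closest work on balancing is by Bashardoust et al. [2023]. They add edges to undirected ICM networks with a uniform probability, and find experimentally that heuristics raise the smallest influence and shrink the gaps between users. They do not bound the incoming weights. Bhaskara et al. [2024] study the approximability of their max-min pairwise objective.

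Hardness of approximation is known for adding arbitrary edges to maximize influence under ICM [Castiglioni *et al.*, 2020], to equalize exposure to information [Becker *et al.*, 2023], and to obtain fair Katz rankings [Qin *et al.*, 2026]. Ikemoto and Tsugawa [2026] study experimentally how links improve the rank of one user. We know of no earlier bound on the reduction in disparity that holds for all recommenders.

**Our Contribution** We say that a network has *depth* $\tau$ if its paths have at most $\tau$ edges. It is *$\lambda$-bounded* if the weight entering each node is at most $\lambda<1$. These conditions are imposed only on the original network. The table shows the factor by which links can reduce the disparity.

| Model | Original network | Never more than | Achieved by an example |
|---|---|---|---|
| LTM | depth $\tau\ge1$ | $(\tau+1)(\tau+2)/2$ | every smaller factor |
| LTM | $\lambda$-bounded | $O_\lambda(\log^2 n)$ | $\Omega(\log^2 n)$, for $\lambda=1/2$ |
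| ICM | depth $\tau\ge1$ | $O(\tau n^{1/3}\log^2 n)$ | $\Omega((n/\log n)^{1/3})$, for $\tau=1$ |
| ICM | $\lambda$-bounded | $O_\lambda(n^{1/3}\log^3 n)$ | $\Omega((n/\log n)^{1/3})$, for $\lambda=1/2$ |

Some condition on the original network is necessary: closing a path of weight-one edges into a cycle reduces the disparity from $n$ to $1$.

The bounds come from inequalities that compare each user with the average member of her audience, so they do not depend on one isolated user. For example, under LTM a user whose outgoing edges have total weight $M$ always remains at least $M/2$ times as influential as the weighted average of her original followers.

We also show that, on general networks, finding the best links for balancing is NP-hard to approximate within $n^{1-\epsilon}$. Recommending nothing already gives ratio $n$.

## 2 Notation and Problem Statement

We begin with the diffusion models and the standard facts that we use, and then define the balancing problem.

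### 2.1 Information Diffusion Models

A *network* is a weighted directed graph $G=(V,E,w)$ with $n\ge2$ nodes, no self-loops, nonnegative weights, and $\sum_u w_{uv}\le1$ for every $v$. Absent edges have weight zero. All paths are simple. For a path or walk $\pi$, we write $w(\pi)$ for the product of its edge weights.

We use the live-edge description of both models [Kempe *et al.*, 2015]. In ICM, each edge $e$ is live independently with probability $w_e$. In LTM, each node $v$ independently selects at most one live incoming edge, choosing $(u,v)$ with probability $w_{uv}$. A node *reaches* another if a live path leads from the first to the second. Every node reaches itself.

Let $p_G(v,x)$ be the probability that $v$ reaches $x$, and let $p^\tau_G(v,x)$ be the probability that it does so with at most $\tau$ edges. The *influence* of $v$ and its truncated version are
$$\sigma_G(v)=\sum_x p_G(v,x),\qquad \sigma^\tau_G(v)=\sum_x p^\tau_G(v,x).$$
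Both lie in $[1,n]$. We omit the subscript when the network is clear.

In both models, a path $\pi$ is live with probability $w(\pi)$. Hence
$$p(v,x)\le\sum_{\pi:\,v\to x}w(\pi),\quad\text{with equality under LTM},\tag{1}$$
because under LTM at most one path from $v$ to $x$ is live [Chen *et al.*, 2010; Goyal *et al.*, 2011].

For ICM we use the inequality of Harris [1960]. For events determined by independent bits that are all increasing, or all decreasing, the probability of the intersection is at least the product of the probabilities.

**Lemma 1.** *If $G$ is $\lambda$-bounded, $0<\lambda<1$, and $\tau=\lfloor\ln n/\ln(1/\lambda)\rfloor$, then $\sigma(v)\le2\sigma^\tau(v)$ for all $v$, in both models.*

*Proof.* If $v$ reaches $x$, but not within $\tau$ edges, then a live path with $\tau+1$ edges ends in $x$. Such paths have total weight at most $\lambda^{\tau+1}\le1/n$. Thus $\sigma(v)-\sigma^\tau(v)\le1\le\sigma^\tau(v)$. □

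### 2.2 Problem Statement

An *augmentation* of $G$ is a network $H$ on the same nodes in which every weight is at least its value in $G$. The natural coupling gives $p^\tau_H\ge p^\tau_G$ in both models. The *disparity* of $G$ is
$$\Delta(G)=\frac{\max_v\sigma_G(v)}{\min_v\sigma_G(v)}\le\max_v\sigma_G(v).$$
We ask how large $\Delta(G)/\Delta(H)$ can be. Our bounds cover all augmentations, while our examples only add edges.

In the *Balanced IMA* problem we are given $G$, a budget $B$, and weighted candidate edges whose joint addition yields a network. We choose a set $S$ of at most $B$ candidates and obtain $G(S)$. The goal is either to minimize $\Delta(G(S))$ or to maximize $\min_v\sigma_{G(S)}(v)$. The feasible solutions are those of Corò et al. [2019] when every user may receive links.

Our constructions use a *ring* of length $L\ge2$. It has nodes $c_1,\dots,c_L$, edges $(c_i,c_{i+1})$ of weight $1$, and an edge $(c_L,c_1)$ of weight $1/2$. No edge leaves the ring, so its nodes have influence in $[L/2,L]$. To *attach* it to a node $z$, we add $(z,c_1)$ with weight $1/2$. The ring then contributes $p(x,z)L/2$ to the influence of each node $x$ outside it.

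## 3 Limits of Balancing under LTM

In this section we bound the weight of the pairs of paths that go from a node and back to it. We deduce a limit for all recommenders, and then show that it is tight.

Let $P_t(v,x)$ be the total weight of the paths from $v$ to $x$ with exactly $t$ edges. Under LTM, $p^\tau=\sum_{t\le\tau}P_t$. We write $\beta[a,b]$ for the part of a path $\beta$ between $a$ and $b$.

**Lemma 2.** *Under LTM, $\sum_xP_t(z,x)\,p(x,z)\le1$ for every node $z$ and every $t\ge0$.*

*Proof.* For $t=0$ the sum is $1$, so let $t\ge1$. Call a walk $(y_0,y_1,\dots,y_k=z)$ a *lasso* if $y_1,\dots,y_k$ are distinct and $y_0$ is one of them. Its edges have distinct heads, so it is live with probability equal to its weight. A live lasso is obtained by following the selected edges backwards from $z$ until a node repeats. Hence at most one lasso is live, and the lassos have total weight at most $1$.

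By (1), the sum in the statement is the total of $w(\beta)w(\gamma)$ over the pairs in which $\beta$ is a path with $t$ edges from $z$ to some $x$, and $\gamma$ is a path from $x$ to $z$. Let $y$ be the last node of $\beta$, other than $x$, that lies on $\gamma$. It exists because $z\ne x$ lies on both paths. Then $\beta[y,x]$ followed by $\gamma$ is a lasso $\rho$. With $\alpha=\beta[z,y]$ we have
$$w(\beta)w(\gamma)=w(\alpha)w(\rho).$$

The pair $(\alpha,\rho)$ determines $(\beta,\gamma)$: if $\alpha$ has $i$ edges, then $\beta[y,x]$ consists of the first $t-i$ edges of $\rho$. For a fixed $\rho$, the possible paths $\alpha$ have total weight at most $p(z,y)\le1$. Summing over $\rho$ proves the claim. □

**Lemma 3.** *Under LTM, $\sum_xP_t(v,x)\,p(x,u)\le(t+1)\,p(v,u)$ for all nodes $v,u$ and every $t\ge0$.*

*Proof.* Consider a path $\beta$ with $t$ edges from $v$ to some $x$, and a path $\gamma$ from $x$ to $u$. Let $z$ be the last node of $\gamma$ that lies on $\beta$, and let $j\in\{0,\dots,t\}$ be the number of edges of $\beta[v,z]$. Then $\beta[v,z]$ followed by $\gamma[z,u]$ is a path $\pi$ from $v$ to $u$.

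The remaining pieces are $\beta[z,x]$, which has $t-j$ edges, and $\gamma[x,z]$. Together with $\pi$ and $j$ they determine $(\beta,\gamma)$, and the product of the weights is preserved. Fixing $\pi$ and $j$ fixes $z$, so by Lemma 2 the pairs of remaining pieces have total weight at most $1$. We conclude by summing over $j$ and $\pi$ and using (1). □

Let $C_\tau=(\tau+1)(\tau+2)/2$.

**Theorem 1.** *Under LTM, for every augmentation $H$ of $G$, every node $v$ and every $\tau\ge0$,*
$$\sum_x p^\tau_G(v,x)\,\sigma_H(x)\le C_\tau\,\sigma_H(v).$$

*Proof.* Apply Lemma 3 to $H$, sum over all $u$ and all $t\le\tau$, and use $p^\tau_G\le p^\tau_H$. □

Summing only over $u$, with $t=1$, gives $\sum_xw_{vx}\sigma_H(x)\le2\sigma_H(v)$. This is the statement about followers made in the introduction.

**Corollary 1.** *Under LTM, let $H$ be an augmentation of $G$. Then $\Delta(G)/\Delta(H)$ is at most $C_\tau$ if $G$ has depth $\tau$, and is $O_\lambda(\log^2n)$ if $G$ is $\lambda$-bounded.*

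*Proof.* Theorem 1 gives $\sigma^\tau_G(v)\le C_\tau\Delta(H)$ for all $v$. In the first case $\sigma_G=\sigma_G^\tau$, and in the second we use Lemma 1. Finally, $\Delta(G)\le\max_v\sigma_G(v)$. □

On these networks, recommending nothing is therefore within the stated factor of the best possible recommendation. Neither factor can be improved.

**Theorem 2.** *Under LTM the following hold.*

*(a) For every $\tau\ge1$ and $\epsilon>0$, some network $G$ of depth $\tau$ has $\Delta(G)=C_\tau$ and an augmentation $H$ with $\Delta(H)\le1+\epsilon$.*

*(b) For infinitely many $n$, some $1/2$-bounded network $G$ has an augmentation $H$ with $\Delta(G)/\Delta(H)=\Omega(\log^2n)$.*

*Proof of (a).* Take a complete $d$-ary tree of height $\tau$ with root $v$. Direct its edges away from the root and give them weight $1/d$. Put each tree node $z$ on its own directed cycle. The cycle has $L$ nodes if $z$ is a leaf and $\tau+1$ nodes otherwise. Its edge entering $z$ has weight $1-1/d$, and its other edges have weight $1$. This is the network $H$.

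The network $G$ keeps the tree edges and, for each $z$ at level $j$, the first $\tau-j$ edges of the cycle starting from $z$. It has depth $\tau$. The root reaches on average one tree node per level, so
$$\sigma_G(v)=\sum_{j=0}^\tau(\tau-j+1)=C_\tau.$$
This is the largest influence in $G$, and the leaves have influence $1$.

In $H$, each tree node $z$ reaches on average exactly one leaf, together with its cycle. Thus $L\le\sigma_H(z)\le L+\tau(\tau+1)$. Any other node $x$ on the cycle of $z$ is surely reached by $z$, and reaches $z$ with probability $1-1/d$. Hence $(1-1/d)L\le\sigma_H(x)\le\sigma_H(z)$. It follows that $\Delta(H)\to1$ as $d,L\to\infty$. □

*Proof of (b).* The cycles in (a) use edges of weight one. We replace them by layers that a backward walk crosses after many attempts.

Let $h\ge1$ and $r=4^h$. Take a complete binary tree of height $h$ with root $v$, with edges of weight $1/2$ directed away from the root. Give each tree node $z$ private layers $Z_1,\dots,Z_{h+1}$, where $|Z_i|=r2^i$ for $1\le i\le h$ and $|Z_{h+1}|=r2^h$. Put $Z_0=\{z\}$. Let $L$ be the total number of tree and layer nodes.

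- The network $G$ has the tree edges and, for $1\le i\le h$, all edges from $Z_{i-1}$ to $Z_i$, with weight $1/(2|Z_{i-1}|)$.
- The network $H$ adds all edges from $Z_h$ to $Z_{h+1}$, with weight $1/|Z_h|$, and all edges from $Z_{h+1}$ to $Z_0\cup\dots\cup Z_h$, with weight $1/(2|Z_{h+1}|)$. It also attaches a ring of length $L$ to each leaf. The ring nodes are isolated in $G$.

Then $G$ is $1/2$-bounded, $H$ is a network, and $n=2^{O(h)}$. In $G$, the root reaches on average $h+1$ tree nodes. Each of them reaches on average $r$ nodes in each of its first $h$ layers. Thus $\Delta(G)\ge h^2r$.

In $H$, the layers of $z$ communicate with the rest of the network only through $z$. Each tree node still reaches on average one leaf. Hence all influences are at most $3L/2$, tree and ring nodes have influence at least $L/2$, and a node $x$ in a layer of $z$ has influence at least $p_H(x,z)L/2$.

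We claim that $p_H(x,z)\ge1/(16r)$. Consider the walk that starts at $z$ and moves from $y$ to $y'$ with probability $w_{y'y}$, using the weights of $H$. By (1), $p_H(x,z)$ is the probability that it visits $x$ before repeating a node.

With probability $1/2$ the first step enters $Z_{h+1}$, and the walk then proceeds in *rounds*. A round starts in $Z_{h+1}$ and moves to $Z_h$. At each further step, it descends one layer with probability $1/2$, and otherwise a new round starts. So a round visits $z$ with probability $2^{-h}$, and visits $Z_i$ with probability $|Z_i|/(r2^h)$ for $1\le i\le h+1$.

Let $k\le2^{h-1}$. The first $k-1$ rounds avoid $z$ with probability at least $1/2$. Given the sequence of layers, the visited nodes are independent and uniform in their layers. The probability that a layer node repeats within $k$ rounds is therefore at most
$$\sum_{i=1}^{h+1}\frac{k^2}{2|Z_i|}=\frac{k^2}{2r}\le\frac12.$$
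Summing over $k$, the expected number of nodes of $Z_i$ visited before the first repetition is at least
$$\frac12\cdot2^{h-1}\cdot\frac12\cdot\frac{|Z_i|}{r2^h}\cdot\frac12=\frac{|Z_i|}{16r}.$$
The claim follows by symmetry within $Z_i$. Hence $\Delta(H)\le48r$ and $\Delta(G)/\Delta(H)\ge h^2/48$. □

## 4 Limits of Balancing under ICM

Under ICM several live paths can join the same two nodes, which allows larger overlaps. We bound them by exploring a reverse reachable set [Borgs *et al.*, 2014]. The exploration martingale is borrowed from the study of critical random graphs [Aldous, 1997; Nachmias and Peres, 2010]. To use it on arbitrary networks, we first bound its variance.

**Lemma 4.** *Under ICM, let $X$ be a set of $k\ge1$ nodes, and let $q(x)$ be the probability that $x$ reaches $X$. Then*
$$Q:=\sum_{(y,x)\in E}q(x)\,w_{yx}(1-w_{yx})\le10\sqrt{nk}\,\ln n.$$

*Proof.* Give each edge $(y,x)$ the value $\phi_{yx}=w_{yx}q(x)$, and put $s_x=1-\sum_yw_{yx}\ge0$. For each node $y$ with outgoing edges, call one outgoing edge of largest value *heavy* and the others *light*. Let $\Phi_y$ be the total value of the edges leaving $y$, and let $\ell_y$ be the total value of the light ones. We first bound $\ell=\sum_y\ell_y$.

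A node $y\notin X$ reaches $X$ exactly when, for some $x$, the edge $(y,x)$ is live and $x$ reaches $X$ avoiding $y$. For a given $x$, this event is increasing and has probability at most $\phi_{yx}$. Harris' inequality gives $q(y)\le1-\prod_x(1-\phi_{yx})$. List the values of the edges leaving $y$ as $\phi_1\ge\phi_2\ge\cdots$. Then
$$\Phi_y-q(y)\ge\sum_i\phi_i\Big(1-\prod_{j<i}(1-\phi_j)\Big)\ge\sum_{i\ge2}\phi_i\big(1-e^{-(\phi_2+\dots+\phi_i)}\big)\ge\int_0^{\ell_y}(1-e^{-t})\,dt\ge\frac{\ell_y^2}{2+\ell_y}.$$
The second step uses $\phi_1\ge\phi_i$, and the last uses $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$.

For $y\in X$ we have $\Phi_y-q(y)\ge\ell_y^2/(2+\ell_y)-1$. Since $\sum_y(\Phi_y-q(y))=-\sum_xs_xq(x)$, we obtain
$$\sum_y\frac{\ell_y^2}{2+\ell_y}+\sum_xs_xq(x)\le k.$$
By Cauchy–Schwarz, $\ell^2\le k(2n+\ell)$, so $\ell\le k+\sqrt{2nk}$. As $k\le n$,
$$\ell+\sum_xs_xq(x)\le4\sqrt{nk}.\tag{2}$$

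Now let $g(t)=t\ln(e/t)$, with $g(0)=0$. This function is increasing and concave on $[0,1]$. Its tangent at $n^{-2}$ gives $g(t)\le2t\ln n+n^{-2}$. From $g(wq)=wg(q)+qw\ln(1/w)$ and $\ln(1/w)\ge1-w$ we get
$$\sum_{e\in E}g(\phi_e)\ge\sum_x(1-s_x)\,g(q(x))+Q.$$

Harris' inequality also gives $\phi_{yx}\le q(y)$. Using this on the heavy edges and the tangent bound on the light ones,
$$\sum_{e\in E}g(\phi_e)\le\sum_yg(q(y))+2\ell\ln n+|E|n^{-2}.$$
We compare the last two displays and apply the tangent bound to $\sum_xs_xg(q(x))$. By (2) and $|E|+n\le n^2$, this yields $Q\le8\sqrt{nk}\ln n+1\le10\sqrt{nk}\ln n$. □

Let $R_u$ be the set of nodes that reach $u$. The live edges entering nodes of $R_u$ lie within $R_u$ and contain a spanning tree directed towards $u$. Let $W_u$ be the number of these edges outside such a tree.

**Lemma 5.** *Under ICM, there is $K=O(n^{1/3}\log^2n)$, depending only on $n$, such that $\mathbf P(W_u>K)\le n^{-2}$ for every node $u$.*

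*Proof.* Initially only $u$ is discovered. We repeatedly take a discovered node and examine its incoming edges one at a time, finishing that node before taking another. A live edge discovers its tail.

Let $D_i$ be the number of live edges among the first $i$ examined, minus the total weight of those $i$ edges. We keep $D_i$ constant after the exploration ends. It is a martingale with $D_0=0$ and increments at most $1$. In total we find $|R_u|-1+W_u$ live edges and examine weight at most $|R_u|$. Hence $W_u\le D_\infty+1$.

Call a discovered node *open* if it has an unexamined incoming edge, and *closed* otherwise. The examined weight is at most the number of closed nodes plus one. The number of discovered nodes is at most the number of live examined edges plus one. So at most $D_i+2$ nodes are open at time $i$.

Condition on the history up to time $i$ and delete the examined edges. In the remaining network, an edge will be examined exactly when its head reaches an open node. The conditional variance of $D_\infty-D_i$ is thus the quantity $Q$ of Lemma 4 for that network, with $X$ the set of open nodes. It is zero if no node is open. Kolmogorov's maximal inequality for martingales gives, for $a>0$,
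$$\mathbf P\Big(\max_{j\ge i}D_j\ge D_i+a\ \Big|\ \text{history}\Big)\le\frac{10\sqrt{n(D_i+2)}\,\ln n}{a^2}.\tag{3}$$

Set $b=\lceil2\log_2n\rceil$, $a=(800\,b\,n\ln^2n)^{1/3}\ge1$ and $K=b(a+1)$. Let $T_0=0$, and let $T_{j+1}$ be the first time after $T_j$ at which $D$ is at least $D_{T_j}+a$. If $T_j$ is finite, then $D_{T_j}\le j(a+1)$. For $j<b$ this gives $D_{T_j}+2\le2ab$. By (3), $T_{j+1}$ is then finite with conditional probability at most $1/2$.

Hence $\mathbf P(T_b<\infty)\le2^{-b}\le n^{-2}$. If $T_b=\infty$, then $D_\infty\le(b-1)(a+1)+a$, and so $W_u\le K$. □

**Theorem 3.** *Under ICM, for every augmentation $H$ of $G$, every node $v$ and every $\tau\ge0$,*
$$\sum_xp_G^\tau(v,x)\,\sigma_H(x)\le O\big((\tau+1)\,n^{1/3}\log^2n\big)\cdot\sigma_H(v).$$

*Proof.* We work in $H$. Let $N_u$ be the number of nodes of $R_u$ that $v$ reaches with at most $\tau$ edges. By Harris' inequality,
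$$\sum_xp_H^\tau(v,x)\,p_H(x,u)\le\mathbf E[N_u].$$

If $v\notin R_u$, then $N_u=0$. Otherwise, group the nodes of $R_u$ by their distance from $v$ in the live-edge graph. All live paths to these nodes lie in $R_u$, and each node has at most one outgoing tree edge. So the size of level $i+1$ is at most the size of level $i$ plus the number of non-tree edges of $R_u$ leaving level $i$. Every level therefore has at most $1+W_u$ nodes.

By Lemma 5 and $N_u\le n$,
$$\mathbf E[N_u]\le(\tau+1)(K+1)\,p_H(v,u)+1/n.$$
We sum over $u$ and use $\sigma_H(v)\ge1$ and $p_G^\tau\le p_H^\tau$. □

The argument of Corollary 1 now gives the following.

**Corollary 2.** *Under ICM, let $H$ be an augmentation of $G$. Then $\Delta(G)/\Delta(H)$ is $O(\tau n^{1/3}\log^2n)$ if $G$ has depth $\tau\ge1$, and is $O_\lambda(n^{1/3}\log^3n)$ if $G$ is $\lambda$-bounded.*

The exponent $1/3$ is attained when $G$ is a star together with isolated nodes. Under LTM, the disparity of the same network cannot be reduced by more than a factor $3$.

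**Theorem 4.** *Under ICM, for infinitely many $n$, some $1/2$-bounded network $G$ of depth $1$ has an augmentation $H$ with $\Delta(G)/\Delta(H)=\Omega((n/\log n)^{1/3})$.*

*Proof.* Let $d\ge2$, $m=d^2$ and $L=d\lceil\ln d\rceil$. Take a node $v$ and layers $Y_1,\dots,Y_d$ of $m$ nodes each. The only edges of $G$ go from $v$ to all nodes of $Y_1$ and have weight $1/2$. Thus $\Delta(G)=1+m/2$.

The network $H$ adds all edges from $Y_i$ to $Y_{i+1}$, with weight $1/m$, and attaches a ring of length $L$ to each node of $Y_d$. The ring nodes are isolated in $G$. We have $n=\Theta(d^3\log d)$.

We first show that a cascade from one layer node loses little to overlaps. Fix $x\in Y_i$, and let $N_t$ be the number of nodes that it reaches in $Y_{i+t}$, so $N_0=1$. Given $N_t$, the variable $N_{t+1}$ is binomial with mean
$$m\big(1-(1-1/m)^{N_t}\big)\in\big[N_t-N_t^2/(2m),\ N_t\big].$$
It follows that $\mathbf E[N_t]\le1$ and $\mathbf E[N_{t+1}^2]\le\mathbf E[N_t^2]+1$. Hence $\mathbf E[N_t^2]\le t+1$, and
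$$\mathbf E[N_t]\ge1-\frac{t(t+1)}{4m}\ge\frac34\qquad\text{for }t\le d-i.$$
Thus $3L/8\le\sigma_H(x)\le d+L/2$. All nodes other than $v$ therefore have influence $\Theta(L)$.

The cascade from $v$ loses much more. Let $\theta_i$ be the probability that $v$ reaches a given node of $Y_i$. By Harris' inequality, and then inclusion–exclusion with $m\ge4$,
$$\theta_{i+1}\le1-(1-\theta_i/m)^m\le\theta_i-\frac{m-1}{2m}\,\theta_i^2\Big(1-\frac{\theta_i}3\Big)\le\theta_i-\frac{\theta_i^2}4.$$
As in the classical survival estimate for critical branching processes, $1/\theta_{i+1}\ge1/\theta_i+1/4$, so $\theta_i\le4/i$. Therefore
$$\sigma_H(v)\le1+4m(1+\ln d)+\frac{4m}d\cdot\frac L2=O(dL).$$
We conclude that $\Delta(H)=O(d)$, while $\Delta(G)>d^2/2$. □

## 5 Hardness of Approximation for Balanced IMA

On general networks, links can reduce the disparity by a factor $n$. We now show that good links are hard to find even when they exist. Since all influences lie in $[1,n]$, the empty set is an $n$-approximation for both objectives. The exponent in the next theorem is thus optimal.

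**Theorem 5.** *For every $\epsilon\in(0,1)$, under both LTM and ICM, both objectives of Balanced IMA are NP-hard to approximate within a factor $n^{1-\epsilon}$.*

*Proof.* Take a 3-CNF formula with at most $N$ variables and at most $N$ clauses. Put
$$k=\lceil4/\epsilon\rceil,\qquad\eta=\frac1{4N},\qquad T=\eta^{-2k},\qquad L=T^k.$$

A *block* with *port* $z$ has a node for each clause and two literal nodes for each variable. Complementary literals are joined in both directions with weight $1/T$. Each clause has an edge of weight $\eta$ to each of its literals. Each literal has a *candidate* edge of weight $\eta$ to $z$.

Start with a ring of length $L$ and a block of level $1$ with port $c_1$. For $j<k$, make each clause node of level $j$ the port of a new block of level $j+1$. Let $B$ be the total number of complementary pairs in all blocks.

The candidates entering a port have total weight at most $1/2$, and the edges entering a literal have total weight at most $1/4+1/T$. So the instance is valid. The blocks contain at most $3kN^k\le T$ nodes. Hence $n\le2L$, and the construction takes polynomial time.

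Suppose that the formula is satisfiable. In every block, choose the candidates of the literals that are true in a satisfying assignment. Each clause node then has a path to $c_1$ of weight at least $\eta^{2k}=1/T$. Each literal has one of weight at least $1/T^2$. Thus
$$\min_v\sigma_{G(S)}(v)\ge L/T^2,\qquad\Delta(G(S))\le2T^2.\tag{4}$$

Now consider any feasible $S$. If it contains no candidate of some complementary pair, the nodes of that pair have influence at most $2$. Otherwise, the budget forces exactly one candidate per pair, and $S$ encodes an assignment in every block.

Suppose that none of these assignments satisfies the formula. Put $u_0=c_1$, and let $u_j$ be a falsified clause in the block with port $u_{j-1}$. Every path from $u_k$ to $c_1$ passes through $u_{k-1},\dots,u_1$. There are at most three paths from $u_j$ to $u_{j-1}$. Each goes through a false literal and its complement, and has weight $\eta^2/T$. By (1), in both models,
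$$p(u_k,c_1)\le(3\eta^2/T)^k\le1/L.$$
So $u_k$ has influence at most $T+1$.

The node $c_1$ has influence $L$. Hence every feasible $S$ that encodes no satisfying assignment has
$$\min_v\sigma_{G(S)}(v)\le2T,\qquad\Delta(G(S))\ge L/(2T).\tag{5}$$

For both objectives, the gap between (4) and (5) is at least $T^{k-3}/4$. Since $T\ge16$ and $\epsilon k\ge4$,
$$T^{k-3}/4>2T^{k-4}\ge n^{1-\epsilon}.$$
If the formula is satisfiable, an $n^{1-\epsilon}$-approximate solution must therefore encode a satisfying assignment in some block. This can be checked in polynomial time. □

## 6 Conclusions and Future Work

We have bounded the reduction in disparity that link recommendation can achieve when existing weights are preserved and incoming weights sum to at most one. Under LTM, the optimal factor is $(\tau+1)(\tau+2)/2$ for networks of depth $\tau$, and has order $\log^2n$ for $1/2$-bounded networks. On such networks, an intervention on the edges that does better must weaken some existing ones. Under ICM, the optimal factor for $1/2$-bounded networks is $n^{1/3}$, up to logarithmic factors that we have not determined.

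In the example of Theorem 4, the disparity falls to about its square root. We leave open whether this is always the limit under ICM, that is, whether $\Delta(H)\ge\sqrt{\Delta(G)}/\mathrm{polylog}(n)$ for every $1/2$-bounded $G$ and every augmentation $H$. Our hardness proof uses an exact budget, so it also leaves room for algorithms that may exceed the budget.

## References

[Aldous, 1997] David Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. *Ann. Probab.*, 25(2):812–854, 1997.

[Bashardoust *et al.*, 2023] Ashkan Bashardoust, Sorelle A. Friedler, Carlos E. Scheidegger, Blair D. Sullivan, and Suresh Venkatasubramanian. Reducing access disparities in networks using edge augmentation. In *FAccT*, 2023. arXiv:2209.07616.

[Becker *et al.*, 2023] Ruben Becker, Gianlorenzo D'Angelo, and Sajjad Ghobadi. Improving fairness in information exposure by adding links. In *AAAI*, 2023. arXiv:2302.13112.

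[Bhaskara *et al.*, 2024] Aditya Bhaskara, Alex Crane, Shweta Jain, Md Mumtahin Habib Ullah Mazumder, Blair D. Sullivan, and Prasanth Yalamanchili. Optimizing probabilistic propagation in graphs by adding edges. arXiv:2407.02624, 2024.

[Borgs *et al.*, 2014] Christian Borgs, Michael Brautbar, Jennifer Chayes, and Brendan Lucier. Maximizing social influence in nearly optimal time. In *SODA*, pages 946–957, 2014.

[Castiglioni *et al.*, 2020] Matteo Castiglioni, Diodato Ferraioli, and Nicola Gatti. Election control in social networks via edge addition or removal. In *AAAI*, 2020.

[Chen *et al.*, 2010] Wei Chen, Yifei Yuan, and Li Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, pages 88–97, 2010.

[Chen *et al.*, 2024] Xiaolong Chen, Yifan Song, and Jing Tang. Link recommendation to augment influence diffusion with provable guarantees. In *WWW*, pages 2509–2518, 2024.

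[Corò *et al.*, 2019] Federico Corò, Gianlorenzo D'Angelo, and Yllka Velaj. Recommending links to maximize the influence in social networks. In *IJCAI*, pages 2195–2201, 2019.

[Corò *et al.*, 2021] Federico Corò, Gianlorenzo D'Angelo, and Yllka Velaj. Link recommendation for social influence maximization. *ACM TKDD*, 15(6), 2021.

[D'Angelo *et al.*, 2019] Gianlorenzo D'Angelo, Lorenzo Severini, and Yllka Velaj. Recommending links through influence maximization. *Theor. Comput. Sci.*, 2019.

[Goyal *et al.*, 2011] Amit Goyal, Wei Lu, and Laks V. S. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*, 2011.

[Harris, 1960] Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[Ikemoto and Tsugawa, 2026] Taiki Ikemoto and Sho Tsugawa. Influence ranking improvement via link addition in social networks. arXiv:2609.36791, 2026.

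[Kempe *et al.*, 2015] David Kempe, Jon M. Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.

[Nachmias and Peres, 2010] Asaf Nachmias and Yuval Peres. The critical random graph, with martingales. *Israel J. Math.*, 176:29–41, 2010.

[Qin *et al.*, 2026] Ivan Qin, Prudence Wong, and Lutz Oettershagen. Fair top-k Katz centrality via graph design. arXiv:2609.03899, 2026.
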